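\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\conv{{\rm conv}}
\def\cone{{\rm cone}}
\def\poly{{\rm poly}}

\begin{document}

\title{\bf Ordered monoid decompositions in fixed dimension can be
approximately counted in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monoid decomposition problem asks whether a vector is a sum of integer points of a given polytope. Goemans and Rothvo{\ss} solved it in polynomial time in fixed dimension. Here we treat its counting version. We give a deterministic fully polynomial approximation scheme for the number of ways to write a vector as an ordered sum of $n$ integer points, taken in prescribed numbers from $t$ rational polytopes in $\R^d$. The numbers $d$ and $t$ are fixed, and all other data, including $n$, are encoded in binary. The scheme applies to packings of items of a fixed number of sizes into labelled bins, and to huge multiway tables with a fixed layer format and a fixed number of layer types. Exact counting is \#P-hard already for $d=2$ and $t=3$.
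\end{abstract}

\section{Introduction}

Sums of integer points of a polytope have been studied in optimization since the work of Gilmore and Gomory \cite{GG} on cutting stock. The {\em monoid decomposition}, or {\em integer Carath\'eodory}, problem is to decide whether a given vector is such a sum. Its difficulty is that the number of available points and the number of terms can both be exponential in the input length.

Eisenbrand and Shmonin \cite{ES} showed that $2^d$ distinct points suffice in dimension $d$, and Goemans and Rothvo{\ss} \cite{GR} gave a polynomial time algorithm for every fixed $d$. Onn \cite{Onn} solved the totally unimodular case in variable dimension and applied it to {\em huge} three-way tables, whose layers come in a few types with binary-encoded multiplicities; see \cite{KKLMO} for extensions. He asked whether bin packing, and the monoid problem in general, are fixed-parameter tractable in $d$. Such algorithms were recently found by Koana and Kumabe \cite{KK} for bin packing and by Jansen, Ohnesorge and Schumacher \cite{JOS} for general polytopes.

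These results concern finding one decomposition. For a single integer point of a polytope, Lenstra's algorithm \cite{Len} has a counting counterpart, the algorithm of Barvinok \cite{Bar}. We provide a counting counterpart of the theorem of Goemans and Rothvo{\ss}.

The input consists of rational polytopes $P_1,\dots,P_t\subset\R^d$, multiplicities $n_1,\dots,n_t\in\Z_+$ with sum $n$, and a vector $a\in\Z^d$, all in binary. An {\em ordered decomposition} is a sequence $(x^1,\dots,x^n)$ of integer points with sum $a$, whose first $n_1$ terms lie in $P_1$, whose next $n_2$ terms lie in $P_2$, and so forth. Let $N$ be their number. Since $N$ may have exponentially many digits, we approximate it within a factor $e^{\varepsilon}$ by giving its logarithm.

\vskip.2cm\noindent{\bf Theorem \ref{main}}\hskip.2cm
{\em For every fixed $d$ and $t$ there is a deterministic algorithm that, in time polynomial in the input length and $1/\varepsilon$, decides whether $N=0$, and otherwise computes $\ln N$ with additive error at most $\varepsilon$.}

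\vskip.2cm
Nothing is assumed about the coefficients or the widths of the polytopes, or about the position of $a$. The integer points may, for instance, generate a sublattice of exponential index, so that $N$ vanishes at most targets. The degree of the polynomial depends on $d$ and $t$.

The theorem also gives query access to the terms of an almost uniform random decomposition (Corollary \ref{sampling}). It applies to the problems that motivated \cite{GR} and \cite{Onn}.

\vskip.2cm\noindent{\bf Corollary \ref{applications}}\hskip.2cm
{\em Theorem \ref{main} and Corollary \ref{sampling} apply, with all numerical data in binary, to:
\begin{enumerate}
\item packings of items of a fixed number of sizes into $n$ labelled bins of equal capacity, where items of the same size are indistinguishable;
\item huge $l_1\times\cdots\times l_k\times n$ tables with given line sums, where $l_1,\dots,l_k$ and the number of layer types are fixed;
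\item huge $n$-fold integer programs with finite bounds and arbitrary coefficients, where the brick dimension and the number of brick types are fixed.
\end{enumerate}}

Approximation cannot be replaced by exact counting, which is \#P-hard for $d=2$, $t=3$ and unary multiplicities. If either $d$ or $t$ is variable then even deciding $N>0$ is NP-hard (Proposition \ref{hard}).

Earlier counting algorithms address different regimes. Barvinok's algorithm needs $n$ fixed. The dynamic program of De Loera and Onn \cite{DO} for three-way tables needs unary line sums. The approximation schemes for two-way tables with a fixed number of rows \cite{Dye,GKM}, and recently with any number of rows \cite{OAI}, take time polynomial in $n$ rather than in $\log n$. The Gaussian formula of Barvinok and Hartigan \cite{BH} needs metric and arithmetic hypotheses. For general polytopes we know of no earlier approximation scheme, even for unary $n$.

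We borrow several ideas. The use of residue classes to obtain decomposable polytopes is due to Koana and Kumabe \cite{KK}. Rounding down a Carath\'eodory representation is as in \cite{Onn}, and averaging vectors of equal parity is as in \cite{ES}. Cells defined by slacks come from \cite{CHKM,GR}. Maximum entropy and local limit theorems are used for counting in \cite{BH,JPSS}, and rounded dynamic programs in \cite{Dye,GKM}.

There are two main new ingredients. The first is an entropic form of integer Carath\'eodory (Lemma \ref{entropic}), which places almost all decompositions near one of a bounded number of computable distributions. The second is an exchange argument (Lemma \ref{exchange}), which shows that almost every decomposition has a bounded number of places that can absorb the errors made in rounding all the rest. Exact arithmetic is then needed only in fixed dimension.

Section 2 develops the entropy estimates and Section 3 describes a typical decomposition. Theorem \ref{main} is proved in Section 4. Section 5 contains the applications and the hardness results, and Section 6 lists open problems.

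\section{Entropic integer Carath\'eodory}

We first reduce to one polytope. The integer points of the convex hull of $\bigcup_k\{1\}\times\{e_k\}\times P_k\subset\R^{1+t+d}$ are exactly the points $(1,e_k,x)$ with $x\in P_k\cap\Z^d$. The number of sequences of such points with sum $(n,n_1,\dots,n_t,a)$ is $N\,n!/\prod n_k!$.

So, renaming the data, we work until the end of Section 4 in the following setting. The dimension $d\geq2$ is fixed, $P\subset\{x\in\R^d:x_1=1\}$ is a rational polytope, $S:=P\cap\Z^d$ is nonempty, and $n:=a_1\geq1$. The first coordinate of a vector is its {\em height}. A {\em decomposition} is a sequence of points of $S$ with sum $a$. We give each decomposition the {\em weight} $1/n!$ and denote the total weight by $Z$.

Let $L$ be an integer that is at least the input length and is large in terms of $d$. Our goal is to compute $Z$ within a factor $1+O(1/L)$ in time polynomial in $L$. We write $\poly$ for a quantity bounded by $L^{O(1)}$, and all implied constants depend only on $d$. A set of decompositions is {\em negligible} if its weight is $O(Z/L)$. Positive reals are stored in floating point with binary-encoded exponents.

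We use the following known results. Part 1 is from \cite{Len,CHKM,Har}, part 2 is from \cite{Bar,DHKW}, and part 3 follows from \cite[Theorem 6.7.10]{GLS}.

\begin{proposition}\label{tools}
Let $Q$ be a rational polytope of fixed ambient dimension and let $X$ be its set of integer points. In polynomial time we can:
\begin{enumerate}
\item decide if $X=\emptyset$, and find the vertices and an inequality description of $\conv(X)$;
\item compute $\sum_{x\in X}f(x)$ for a rational polynomial $f$ of unary-encoded degree;
\item minimize over $X$, within additive error $1$, a convex function on the ambient space given by an oracle that evaluates it to any requested precision.
\end{enumerate}
\end{proposition}

By a change of variables, the same holds for the points of $Q$ in a coset of a lattice. Strict inequalities are also allowed.

\begin{lemma}\label{expsum}
For $X$ as above and rational $\theta$, the sum $\Phi:=\sum_{x\in X}e^{\theta x}$, and the sums of $x_ie^{\theta x}$ and of $x_ix_je^{\theta x}$ over $X$, can be computed with error at most $2^{-k}\Phi$ in time polynomial in $k$ and the input length.
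\end{lemma}

\begin{proof}
Find $\theta^*:=\max_{x\in X}\theta x$. For a suitable $k'$, polynomial in $k$ and the input length, the points with $\theta x<\theta^*-k'$ can be discarded. On the others, replace $e^{\theta x-\theta^*}$ by its Taylor polynomial of degree $O(k')$ and apply Proposition \ref{tools}(2).
\end{proof}

Put $M:=d!$. The {\em classes} are the nonempty sets $S_r:=S\cap(r+M\Z^d)$, where $r$ runs over the residues modulo $M$. There are $O(1)$ of them. A polytope $Q$ is {\em decomposable} if, for all $k\geq1$, every integer point of $kQ$ is a sum of $k$ integer points of $Q$. If $Q$ has integer vertices, then $cQ$ is decomposable for every positive integer $c\geq\dim Q-1$, see \cite{BGT}. Since $\conv(S_r)$ is an integer translate of such a dilate with $c=M$, we have the following observation of Koana and Kumabe \cite{KK}.

\begin{proposition}\label{normal}
Every integer vector in $\cone(S_r)$ is a sum of points of $S$.
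\end{proposition}

For $\mu:S\to\R_+$ let $E(\mu):=\sum_x\mu(x)(1-\ln\mu(x))$, with $0\ln0=0$. For $X\subseteq S$ and $s\in\cone(X)$ of height $k$, define
$$H_X(s):=\max\Big\{E(\mu):\ \mu\mbox{ is supported on }X,\ \sum_x\mu(x)x=s\Big\}$$
and $h_X(s):=H_X(s)+k\ln k-k$. Then $h_X(s)$ is $k$ times the largest Shannon entropy of a distribution on $X$ with mean $s/k$. It is positively homogeneous and concave, hence superadditive.

For integer $s$, let $N_X(s)$ be the number of sequences in $X$ with sum $s$, and let $W_X(s):=N_X(s)/k!$. Each term of a uniformly random such sequence has mean $s/k$. Subadditivity of entropy and $k!\geq(k/e)^k$ therefore give
\begin{equation}\label{upper}
\ln N_X(s)\leq h_X(s),\qquad \ln W_X(s)\leq H_X(s).
\end{equation}

We also need two consequences of the inequality $u\ln(u/v)-u+v\geq(\sqrt u-\sqrt v)^2$. For all $\mu,\nu$,
\begin{equation}\label{midpoint}
E\Big({\mu+\nu\over2}\Big)-{E(\mu)+E(\nu)\over2}\ \geq\ {1\over4}\|\sqrt\mu-\sqrt\nu\|_2^2 .
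\end{equation}
If $\mu,\nu$ are supported on $X$, with $\sum\mu(x)x=s$ and $\nu(x)=e^{\theta x}$ on $X$, then
\begin{equation}\label{duality}
\nu(X)-\theta s-E(\mu)\ \geq\ \|\sqrt\mu-\sqrt\nu\|_2^2 ,
\end{equation}
where $\nu(X):=\sum_{x\in X}\nu(x)$.

A {\em splitting} is a tuple $s=(s^r)$ of vectors $s^r\in\cone(S_r)\cap\Z^d$ with sum $a$. Put $H(s):=\sum_rH_{S_r}(s^r)$. The {\em parity} of $s$ is its residue modulo $2$, and there are $O(1)$ parities. Adding up the terms of a decomposition class by class gives a splitting, whose parity we call the parity of the decomposition.

\begin{lemma}\label{entropic}
Every splitting $s$ satisfies $Z\geq e^{H(s)-\poly}$. In particular, $Z>0$ if and only if a splitting exists.
\end{lemma}

\begin{proof}
Fix a class $X=S_r$ and an integer vector $v\in\cone(X)$ of height $\ell$, where $4d<\ell\leq n$. Let $k:=\lfloor\ell/2d\rfloor$, so that $\ell/k\leq4d$. Draw $k$ independent points from the maximum entropy distribution on $X$ with mean $v/\ell$, and let $Y$ be their sum. As $Y$ takes at most $e^{\poly}$ values, the chain rule for entropy gives
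$${\bf E}\ln N_X(Y)\ \geq\ {k\over\ell}h_X(v)-\poly,\qquad {\bf E}Y={k\over\ell}v .$$
Consider the linear program that maximizes $\sum_y\alpha_y\ln N_X(y)$ subject to $\sum_y\alpha_yy=v$ and $\alpha\geq0$, where $y$ runs over the sums of $k$ points of $X$. Taking $\alpha_y=(\ell/k)\Pr[Y=y]$ shows that its value is at least $h_X(v)-\poly$.

Choose an optimal $\alpha$ with at most $d$ nonzero entries, and put
$$v'\ :=\ v-\sum_y\lfloor\alpha_y\rfloor y\ =\ \sum_y(\alpha_y-\lfloor\alpha_y\rfloor)y .$$
This is an integer vector in $\cone(X)$ of height at most $dk\leq\ell/2$. By superadditivity and \eqref{upper},
$$\sum_y\lfloor\alpha_y\rfloor\ln N_X(y)+h_X(v')\ \geq\ h_X(v)-\poly .$$

Start from $v=s^r$ and repeat this step, at most $\log_2n$ times, until the height is at most $4d$. The last vector has $h_X\leq4d\ln|S|=\poly$, and Proposition \ref{normal} writes it as a sum of at most $4d$ points of $S$, which we call {\em exceptional}. Concatenating arbitrary blocks with the sums $y$ that were removed, followed by the exceptional points, gives $e^{h_X(s^r)-\poly}$ sequences with sum $s^r$. Their other terms all lie in $S_r$.

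Choose one such sequence for every class, say of length $k_r$, and interleave them in one of the $n!/\prod k_r!$ possible ways. The result is a decomposition. Together with the positions of the $O(1)$ exceptional terms, it determines all the choices. Hence $Z\geq n^{-O(1)}\prod_re^{h_{S_r}(s^r)-\poly}/k_r!$, and Stirling's formula finishes the proof.
\end{proof}

\begin{lemma}\label{tilt}
For every parity $\pi$ of a splitting, we can find in polynomial time a splitting $s$ of parity $\pi$ and rational vectors $\theta^r$ with the following properties. The value $H(s)$ is within $O(1)$ of the maximum over splittings of parity $\pi$. The function $\nu$ defined by $\nu(x):=e^{\theta^rx}$ on $S_r$ satisfies $\nu\leq e^L$ and
$$\nu(S_r)-\theta^rs^r\ \leq\ H_{S_r}(s^r)+2\quad\mbox{for all }r .$$
\end{lemma}

\begin{proof}
Let $\Theta_r$ be the polytope of vectors $\theta$ with $\theta x\leq L$ on $S_r$ and $\|\theta\|_\infty\leq U$, for a sufficiently large $U=2^{\poly}$. Define a concave function on $\R^d$ by
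$$G_r(v)\ :=\ \min_{\theta\in\Theta_r}\Big(\sum_{x\in S_r}e^{\theta x}-\theta v\Big).$$
By Lemma \ref{expsum} and the ellipsoid method \cite{GLS}, we can evaluate $G_r$ and find a nearly optimal $\theta$, to any precision. We claim that $H_{S_r}(v)\leq G_r(v)\leq H_{S_r}(v)+1$ for integer $v\in\cone(S_r)$ of height at most $n$. The lemma follows by maximizing $\sum_rG_r(s^r)$ over the splittings of parity $\pi$, using Proposition \ref{tools}.

The lower bound is \eqref{duality}. For the upper bound, let $F$ be the smallest face of $\cone(S_r)$ containing $v$, and let $\mu$ attain $H_{S_r}(v)$. Since $E$ has infinite slope at zero, the support of $\mu$ is $S_r\cap F$. By Lagrange's conditions $\mu(x)=e^{\theta x}$ there, for some $\theta$, and so $\theta x\leq\ln n$ there.

For each $x\in S_r\cap F$, some basic solution $\mu'\geq0$ of $\sum_y\mu'(y)y=v$ has $\mu'(x)\geq2^{-\poly}$. Since $\sum_y\mu'(y)\theta y=\theta v=\sum\mu\ln\mu\geq-|S|$, we get $\theta x\geq-2^{\poly}$. By Cramer's rule we may therefore take $\|\theta\|_\infty\leq2^{\poly}$.

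Finally, there is an integer functional of norm $2^{\poly}$ that vanishes on $F$ and is positive on $S_r\setminus F$. Subtracting a multiple of it of size $2^{\poly}$ from $\theta$ ensures $e^{\theta x}\leq1/|S|$ on $S_r\setminus F$. This $\theta$ lies in $\Theta_r$ and has value at most $E(\mu)+1$.
\end{proof}

\section{The structure of a typical decomposition}

We cut $S$ into sets that are small relative to $P$ and well shaped in their own lattices. Fix an integer $K=\poly$ with $K\geq L+\ln|S|$.

\begin{lemma}\label{cells}
In polynomial time we can partition $S$ into nonempty sets, called {\em cells}, such that every cell $C$ has the following properties:
\begin{enumerate}
\item $C=\conv(C)\cap(r+M\Z^d)$ for some $r$;
\item $x+K(y-z)\in P$ for all $x,y,z\in C$;
\item there are $g^0\in C$, linearly independent integer vectors $g^1,\dots,g^p$ of height zero, and integers $\ell_j\geq1$, such that every point of $C$ is $g^0+\sum_{j=1}^pk_jg^j$ with integers $k_j=O(\ell_j)$, and every such point with $0\leq k_j\leq\ell_j$ is in $C$.
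\end{enumerate}
\end{lemma}

\begin{proof}
Describe $P$ by integer inequalities. Partition $\Z_+$ into consecutive intervals of the form $[u,u+\lfloor u/K\rfloor]$. Group the points of each class according to the intervals containing their slacks. Only $\poly$ intervals occur, and $\poly$ hyperplanes cut $\R^d$ into $\poly$ regions. So there are $\poly$ groups, and they satisfy 1 and 2.

For 3 we follow \cite{Len}. Let $C$ be a group, and let $p\geq1$ be its affine dimension. Compute a Euclidean norm on its affine hull such that $\conv(C)$ contains a ball of radius $1$ and lies in the concentric ball of radius $O(1)$. Compute a reduced basis $g^1,\dots,g^p$ of the lattice of vectors of $M\Z^d$ parallel to this hull. It satisfies $|k_j|\,\|g^j\|=O(\|\sum_ik_ig^i\|)$ for all $k$ and $j$.

If all $\|g^j\|\leq1/(4p)$, take a point $g^0\in C$ within distance $1/4$ of the center and put $\ell_j:=\lfloor1/(2p\|g^j\|)\rfloor$. Then 3 holds. Otherwise some coordinate $k_j$ takes $O(1)$ values on $C$. We split $C$ by this value and continue in lower dimension. Splitting preserves 1 and 2, and a single point satisfies 3.
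\end{proof}

Describe each $\conv(C)$ by inequalities $\sigma(x)\geq0$, where the $\sigma$ are affine functions with integer coefficients, called the {\em slacks} of $C$. Let $m=\poly$ bound the number of cells and the total number of slacks. Let $\Gamma_C$ be the lattice generated by $C$, which has the basis $g^0,\dots,g^p$. Let $\|\cdot\|_C$ be the norm on the linear span of $C$ with unit ball $\conv(C\cup-C)$. It bounds the absolute value of the height.

Given a decomposition, let $s^C$ be the sum of its terms in $C$. Given a parity, with its function $\nu$ from Lemma \ref{tilt}, let $\hat s^C:=\sum_{x\in C}\nu(x)x$.

\begin{lemma}\label{local}
There is an integer $R=\poly$ such that every decomposition outside a negligible set satisfies, for the function $\nu$ of its own parity,
$$\|s^C-\hat s^C\|_C\ \leq\ R\big(1+\sqrt{\nu(C)}\big)\quad\mbox{for all cells }C .$$
\end{lemma}

\begin{proof}
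The decompositions with a given tuple $(s^C)$ have total weight $\prod_CW_C(s^C)$. There are $e^{\poly}$ tuples. So after discarding a negligible set we may assume that this product is at least $Ze^{-\poly}$.

Let $\mu$ attain $H_C(s^C)$ on each cell. By \eqref{upper}, $E(\mu)\geq\ln Z-\poly$. Let $s$ be the splitting of Lemma \ref{tilt} for this parity, and let $\mu'$ attain $H_{S_r}(s^r)$ on each class. Then $E(\mu')\geq E(\mu)-O(1)$.

The two splittings have the same parity, so their average is a splitting. Lemma \ref{entropic} therefore gives $E((\mu+\mu')/2)\leq\ln Z+\poly$. By \eqref{midpoint} we have $\|\sqrt\mu-\sqrt{\mu'}\|_2\leq\poly$, and by \eqref{duality} we have $\|\sqrt{\mu'}-\sqrt\nu\|_2=O(1)$. Thus $\|\sqrt\mu-\sqrt\nu\|_2\leq R_0$ for some $R_0=\poly$, and by Cauchy--Schwarz
$$\|s^C-\hat s^C\|_C\ \leq\ \sum_{x\in C}|\mu(x)-\nu(x)|\ \leq\ R_0\big(2\sqrt{\nu(C)}+R_0\big).$$
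\end{proof}

Inside a single cell with many terms, a Gaussian formula holds. In the next lemma, vectors are written in the basis $g^0,\dots,g^p$.

\begin{lemma}\label{gauss}
Let $C\subseteq S_r$ be a cell, $\lambda:=\nu(C)$, and $\Sigma:=\sum_{x\in C}\nu(x)xx^T$. There is $T_0=\poly$ such that, if $\lambda\geq T_0$, then $v^T\Sigma^{-1}v=\Theta(\|v\|_C^2/\lambda)$ for all $v$, and every $s\in\Gamma_C$ with $\|s-\hat s^C\|_C\leq\lambda^{0.55}$ satisfies
$$W_C(s)\ =\ \big(1+O(\lambda^{-0.2})\big)\,
{\exp\big(\lambda-\theta^rs-{1\over2}(s-\hat s^C)^T\Sigma^{-1}(s-\hat s^C)\big)\over\sqrt{\det(2\pi\Sigma)}} .$$
\end{lemma}

\begin{proof}
Some $x\in C$ has $\theta^rx\geq-\ln|S|$. For $y,z\in C$ the point $x+K(y-z)$ lies in $S_r$, where $\theta^r$ is at most $L$. Hence
\begin{equation}\label{flat}
|\theta^r(y-z)|\leq1\quad\mbox{for all }y,z\in C .
\end{equation}
So $\nu$ dominates $\Omega(\lambda)$ times the uniform distribution on the box of Lemma \ref{cells}(3).

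Put $\ell_0:=1$ and $\|\zeta\|_*:=\max_j\ell_j|\zeta_j|$. Then $\|v\|_C=\Theta(\max_j|v_j|/\ell_j)$, and $|\zeta x|=O(\|\zeta\|_*)$ on $C$. For $u\in[-\pi,\pi]^{p+1}$ we have
\begin{equation}\label{cosine}
\sum_{x\in C}\nu(x)(1-\cos ux)\ =\ \Omega\big(\lambda\min(1,\|u\|_*^2)\big).
\end{equation}
Indeed, averaging over $k_j\in\{0,\dots,\ell_j\}$ gives the bound $\Omega(\lambda\min(1,\ell_j^2u_j^2))$ for each $j\geq1$. This suffices unless $\ell_j|u_j|\leq|u_0|/(2d)$ for all $j\geq1$. In that case $|u_0|/2\leq|ux|\leq3|u_0|/2$ on the box, and \eqref{cosine} follows again. Scaling \eqref{cosine} shows that $u^T\Sigma u=\Theta(\lambda\|u\|_*^2)$, which gives the first assertion.

Let $\xi:=\Sigma^{-1}(s-\hat s^C)$, so that $\|\xi\|_*=O(\lambda^{-0.45})$. Put $\psi(\zeta):=\sum_{x\in C}\nu(x)(e^{\zeta x}-1)-\zeta s$. Expanding the exponential and using Fourier inversion,
$$e^{\theta^rs-\lambda}W_C(s)\ =\ (2\pi)^{-p-1}\int_{[-\pi,\pi]^{p+1}}e^{\psi(\xi+iu)}\,du .$$
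For $\|u\|_*\leq\lambda^{-0.4}$, Taylor's formula gives
$$\psi(\xi+iu)=-\tfrac12\xi^T\Sigma\xi-\tfrac12u^T\Sigma u+O(\lambda^{-0.2}).$$
For the other $u$, \eqref{cosine} gives ${\rm Re}\,\psi(\xi+iu)\leq\psi(\xi)-\Omega(\lambda^{0.2})$. Since $\det\Sigma\leq\lambda^de^{\poly}$, these $u$ contribute less than the stated error when $T_0$ is large enough. So does the corresponding tail of the Gaussian integral. Evaluating that integral gives the formula.
\end{proof}

We now find room for rounding errors. Let $0<\delta<1$. For nonempty $X\subseteq S$ put
$$B(X):=\conv(X-X),\qquad V(X):=\delta B(X)\cap M\Z^d .$$
A point $x\in S$ is {\em deep for $X$} if $x+V(X)$ is contained in the cell of $x$. Equivalently, every slack $\sigma$ of that cell satisfies
$$\sigma(x)\ \geq\ w_\sigma(X)\ :=\ \max_{v\in V(X)}\big(\sigma(v)-\sigma(0)\big).$$
A deep point need not lie in $X$ or in the same class as any point of $X$.

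\begin{lemma}\label{exchange}
Let $2\leq k\leq d$. Let $X_1,\dots,X_k$ be nonempty subsets of one class, not necessarily distinct, each contained in a cell, and let $X$ be their union. The decompositions that have terms in $X_1,\dots,X_k$ at $k$ distinct positions, but have no term deep for $X$, have total weight $O(m\delta Z)$.
\end{lemma}

\begin{proof}
Let $B:=B(X)$ and $b:=|B\cap\Z^d|$, and fix $x^0\in X$. Any constant multiple of $B$ is covered by $O(1)$ translates of any other, and a translate of $cB/2$ has at most $|cB\cap\Z^d|$ integer points. Hence $x^0+3B$ has $O(b)$ integer points, while $B':={1\over3k^2}B\cap\Z^d$ has $\Omega(b)$ points.

We first bound the number of points of $S\cap(x^0+2B)$ that are not deep. Each satisfies $0\leq\sigma(x)<w_\sigma(X)$ for one of the $m$ slacks. Fix $\sigma$ and let $v$ attain $w_\sigma(X)$. The translates of the set of such points by $jv$, for $j=0,\dots,\lfloor1/\delta\rfloor$, are disjoint and lie in $x^0+3B$. So in total there are $O(m\delta b)$ such points. We may assume that $m\delta$ is below a suitable constant, as otherwise there is nothing to prove.

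Take a decomposition as in the statement, with terms $y^j\in X_j$. Their average $\bar y$ is an integer point of $x^0+B$, since they are congruent modulo $M$ and $k$ divides $M$. We claim that $\bar y+{1\over3k}B\subseteq P$. For $x\in X_i$ and $x'\in X_j$, consider the points
$$\bar y+{x-y^i\over k},\qquad \bar y+{y^i-y^j\over k},\qquad \bar y+{y^j-x'\over k}.$$
Each is an average of $k$ points of $P$; for the third this uses $2y^j-x'\in P$, which follows from Lemma \ref{cells}(2). Their own average is $\bar y+(x-x')/(3k)$, and the claim follows.

Choose $v^1,\dots,v^{k-1}\in B'$ independently and uniformly, let $v^k:=-\sum_{j<k}v^j$, and replace each $y^j$ by $\bar y+v^j$. This gives a decomposition whose new terms lie in $S\cap(x^0+2B)$. Each $v^j$, including $v^k$, takes any given value with probability at most $1/|B'|$. So for at least $|B'|^{k-1}/2$ choices, all $k$ new terms are deep.

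In a decomposition obtained from such a choice, the changed positions are exactly those of the deep terms. The old terms were points of $X$ that are not deep, and any $k-1$ of them determine the last. So it comes from at most $(O(m\delta b))^{k-1}$ original decompositions. Double counting proves the lemma.
\end{proof}

The bound in Lemma \ref{exchange} has no factor of $n$, because the changed positions can be recognized. This is what makes it usable when $n$ is huge.

\section{The approximation scheme}

\begin{theorem}\label{main}
For every fixed $d$ and $t$ there is a deterministic algorithm that, in time polynomial in the input length and $1/\varepsilon$, decides whether $N=0$, and otherwise computes $\ln N$ with additive error at most $\varepsilon$.
\end{theorem}

\begin{proof}
The reduction of Section 2 gives $N=Z\prod n_k!$. The factorials are computed directly when small and by Stirling's formula otherwise. By Lemma \ref{entropic} and Proposition \ref{tools} we can decide whether $Z=0$. Taking $L$ to be also at least a large multiple of $1/\varepsilon$, it remains to compute $Z>0$ within a factor $1+O(1/L)$.

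The objects below are constructed separately for each parity $\pi$, from its function $\nu$. Each decomposition is considered with the objects of its own parity.

\medskip\noindent{\bf Heavy and light cells.}
Take an integer $T=\poly$ with $T\geq\max\{T_0,(9R)^{20},(mL)^5\}$. Using Lemma \ref{expsum}, declare each cell {\em heavy} or {\em light} so that heavy cells have $\nu(C)\geq T$ and light cells have $\nu(C)\leq2T$. For a heavy cell, compute an integer $\rho_C$ between $\sqrt{\nu(C)}$ and $2\sqrt{\nu(C)}$, and a point $\bar s^C\in\Gamma_C$ with $\|\bar s^C-\hat s^C\|_C=O(1)$. Define the windows
$$\Omega_C(j):=\{s\in\Gamma_C:\ \|s-\bar s^C\|_C\leq jR\rho_C\},\qquad j=2,3,4 .$$
A decomposition is {\em regular} if $s^C\in\Omega_C(2)$ for every heavy cell and each light cell contains at most $3T$ of its terms. By Lemma \ref{local}, the irregular decompositions are negligible.

Lemma \ref{gauss} applies throughout $\Omega_C(4)$, and all vectors there have height at least $2$. For $C\subseteq S_r$ and $s,s'\in\Omega_C(4)$ it gives
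\begin{equation}\label{smooth}
\ln W_C(s')\ =\ \ln W_C(s)+\theta^r(s-s')+O\Big({R\|s-s'\|_C\over\rho_C}+{1\over mL}\Big).
\end{equation}
In particular, $\Omega_C(3)$ can be cut by a grid into $\poly$ pieces, on each of which $W_C(s)$ equals a computable constant times $e^{-\theta^rs}$, within a factor $1+O(1/(mL))$.

\medskip\noindent{\bf Parts.}
Let $q:=LTm^2$. We run the rest of the construction for each {\em shift} $\tau\in\{1,1+{1\over q},\dots,2-{1\over q}\}$. The numbers $\tau2^j$, $j\in\Z$, are the {\em thresholds}. Divide each light cell into {\em parts}: two points are in the same part if each slack of the cell either vanishes at both, or lies at both in the same interval $[\tau2^j,\tau2^{j+1})$. Such a part $X$ is called light, and we put $\rho_X:=1$. Each heavy cell is a single, heavy, part.

Let $m'=\poly$ bound the number of parts for all parities and shifts, and set
$$D:=6Tm',\qquad \delta:={1\over Lm(m')^d},\qquad J:=4DqR,\qquad \eta:={\delta\over dJ}.$$

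For $j=1,2$, a point of a light cell is {\em $j$-safe} if none of its positive slacks is within a factor $(1+1/q)^j$ of a threshold. A given positive number violates this condition for $O(1)$ shifts. A regular decomposition has at most $3Tm$ light terms, each with at most $m$ slacks. By averaging, there is a {\em good} shift, for which the regular decompositions having a light term that is not $2$-safe are negligible.

\medskip\noindent{\bf Signatures.}
A part is {\em occupied} if it contains a term of the decomposition. For every class $S_r$ we pick parts $X_1,\dots,X_k\subseteq S_r$, possibly with repetitions, and linearly independent points $z^j\in X_j$, as follows.

At step $j$, the {\em score} of a part $X\subseteq S_r$ is $\rho_X$ times the largest Euclidean distance of a point of $X$ from the linear span of $z^1,\dots,z^{j-1}$. List the parts of positive score in decreasing order of score. Let $X_j$ be the first occupied part in the list, and let $z^j$ be a vertex of $\conv(X_j)$ attaining its score. Ties are broken by a fixed rule. Stop when no listed part is occupied. Thus $0\leq k\leq d$.

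If $k\geq1$, let $U_r:=X_1\cup\cdots\cup X_k$. List, in a fixed order, all parts of all classes that contain a point deep for $U_r$. The first occupied one, if there is one, is also picked, and is called the {\em absorber} of the class $S_r$.

The outcomes of these steps, over all classes, form the {\em signature}. A part is {\em excluded} if it precedes the pick in some list, or belongs to a list from which nothing was picked. A decomposition has a given signature if and only if the picked parts are occupied and the excluded parts are not. There are $O(1)$ picks, and each list is computable from the earlier picks by Proposition \ref{tools}. So we can enumerate in polynomial time all signatures, that is, all sequences of outcomes in which no picked part is excluded.

If a part $X\subseteq S_r$ is not excluded, then every $x\in X$ satisfies
\begin{equation}\label{coordinates}
\rho_Xx\ =\ \sum_{j=1}^k\beta_j\rho_{X_j}z^j\quad\mbox{with }|\beta_j|\leq2^d .
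\end{equation}
Indeed, $x$ lies in the span of the $z^j$. In the Gram--Schmidt basis of the vectors $\rho_{X_j}z^j$, these vectors and $\rho_Xx$ all have coordinates of absolute value at most $1$, by the choice of the picks. Back substitution gives \eqref{coordinates}.

\medskip\noindent{\bf Records.}
The {\em record} of a decomposition consists of the sum $s^X$ for each heavy part $X$, and the subsequence of terms lying in $X$ for each light part $X$. These sums and terms are its {\em entries}. If a light part $X$ has $k_X$ terms, then the decompositions with a given record have total weight
\begin{equation}\label{recordweight}
\prod_{X\ {\rm heavy}}W_X(s^X)\prod_{X\ {\rm light}}{1\over k_X!}.
\end{equation}
In each picked part we {\em reserve} one entry: the sum if the part is heavy, and the first term if it is light. We write the record as $(\omega,p)$, where $p=(p^X)$ lists the $O(1)$ reserved entries and $\omega$ lists the others.

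A record is {\em tame} if it is regular, its light terms are $2$-safe, and the classes without an absorber have no unreserved entries. We claim that for a good shift, the decompositions whose records are not tame are negligible.

Only the last condition needs proof. Discard the decompositions described in Lemma \ref{exchange}, for all parities and all tuples of parts. By the choice of $\delta$ they are negligible. Consider a class in a remaining regular decomposition. If it has exactly one term, that term is light and reserved. Suppose it has at least two. If $X_1,\dots,X_k$ are not all equal, use one term from each distinct part among them. Otherwise use a term in $X_1$ and any other term of the class. In both cases some term is deep for a set containing $U_r$, and hence for $U_r$. So the class has an absorber, and the claim follows.

\medskip\noindent{\bf Rounding.}
Fix a signature and a class $S_r$ with an absorber. Put $\gamma_j:=\lceil\eta\rho_{X_j}\rceil$. For an integer vector $v=\sum_j\alpha_jz^j$, write uniquely
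$$\alpha_j=M(\gamma_ji_j+\kappa_j)+f_j,\qquad i_j\in\Z,\quad\kappa_j\in\{0,\dots,\gamma_j-1\},\quad0\leq f_j<M .$$
The {\em label} of $v$ consists of the numbers $i_j$, the numbers $\lfloor f_j/\eta\rfloor$, and the residue of $v$ modulo $M$. Let $[v]$ be the lexicographically smallest integer vector with the same label. Then
\begin{equation}\label{error}
v-[v]\ =\ \sum_jM\big(\kappa_j(v)-\kappa_j([v])\big)z^j\ +\ e ,
\end{equation}
where $|\kappa_j(v)-\kappa_j([v])|<\eta\rho_{X_j}$, and $e=\sum_j\epsilon_jz^j\in M\Z^d$ with $|\epsilon_j|<\eta$. The coefficient of $z^j$ in the first sum is zero when $X_j$ is light.

The height $\sum_j\epsilon_j$ of $e$ is an integer of absolute value less than $1$, so it is zero. Hence $e=\sum_j\epsilon_j(z^j-z^1)\in d\eta B(U_r)$, and therefore
\begin{equation}\label{small}
e\in V(U_r)\quad\mbox{and}\quad Je\in V(U_r).
\end{equation}
Whenever we replace $v$ by $[v]$, we {\em charge} the $j$th summand in \eqref{error} to $X_j$ and charge $e$ to the absorber. The {\em cost} of the replacement is $\theta^r(v-[v]-e)$.

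Call a list $\omega$ of unreserved entries {\em admissible} if it has an entry in $\Omega_X(2)$ for each unpicked heavy part $X$, at most $3T$ entries in each light part, and no entry in an excluded part or in a class without an absorber. Let $w(\omega)$ be the product \eqref{recordweight} without the factors of the picked heavy parts, where $k_X$ includes the reserved term if $X$ is picked.

For each class start with $y=0$, go through its entries $v$ in $\omega$ part by part in a fixed order, and update
$$y\ \leftarrow\ \big[\,y+[v]\,\big].$$
Let $y^r(\omega)$ be the final value. At most $D$ replacements are made over all classes. Let $\varphi(\omega)$ be their total cost, and let $c^X(\omega)\in M\Z^d$ be the total charge to the picked part $X$. By construction, the entries of $\omega$ add up to $\sum_ry^r(\omega)+\sum_Xc^X(\omega)$.

Our estimate for this parity and signature is
\begin{equation}\label{estimate}
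\sum_{\omega\ {\rm admissible}}w(\omega)\,e^{\varphi(\omega)}\ \sum_{\tilde p}\ \prod_{X\ {\rm picked,\ heavy}}W_X(\tilde p^X).
\end{equation}
Here $\tilde p^X$ runs over $\Omega_X(3)$ for picked heavy $X$, and over the $1$-safe points of $X$ for picked light $X$. We require that the vectors $y^r(\omega)+\sum_{X\subseteq S_r}\tilde p^X$ have sum $a$ and parity $\pi$.

\medskip\noindent{\bf Accuracy.}
Fix an admissible $\omega$ and write $c^X=c^X(\omega)$. We examine the effect of translating a reserved entry by $\pm c^X$.

Let $X$ be picked and light. It is charged only as an absorber. If it is the absorber of $S_r$, then it contains a point deep for $U_r$. By the definition of parts, every $x\in X$ then has $\sigma(x)\geq w_\sigma(U_r)/2$ for every slack $\sigma$ of its cell. By \eqref{small}, one charge changes $\sigma$ by at most $2\sigma(x)/J$. So $\pm c^X$ changes it by at most $\sigma(x)/(2q)$. Consequently, translation by $\pm c^X$ keeps a $1$-safe point of $X$ inside $X$, and takes a $2$-safe point of $X$ to a $1$-safe one.

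Let $X\subseteq S_{r'}$ be picked and heavy. A multiple of $z^j$ charged to it comes from the class $S_{r'}$ itself, lies in $\Gamma_X$, and has norm at most $M\eta\rho_X$. If $e$ is charged to it as an absorber, then by \eqref{small} there is $x\in X$ with $x+e\in X$ and $x+Je\in X$. Hence $e\in\Gamma_X$ and $\|e\|_X\leq2/J$, and $|\theta^{r'}e|\leq1/J$ by \eqref{flat}. Thus $c^X\in\Gamma_X$ and $\|c^X\|_X=O(D\rho_X/J)\leq R\rho_X$. So translation by $\pm c^X$ takes $\Omega_X(j)$ into $\Omega_X(j+1)$ for $j=2,3$.

Since $RD/J\leq1/L$, these bounds and \eqref{smooth} give, for every $\tilde p$ in \eqref{estimate},
$$\prod_{X\ {\rm picked,\ heavy}}W_X(\tilde p^X-c^X)\ =\ \big(1+O(1/L)\big)\,e^{\varphi(\omega)}\prod_{X\ {\rm picked,\ heavy}}W_X(\tilde p^X).$$

Now consider the injective map $(\omega,\tilde p)\mapsto(\omega,\tilde p-c(\omega))$. The entries of the image add up to $a$, and it occupies all picked parts and no excluded part. It has parity $\pi$, because all charges and rounding errors lie in $M\Z^d$ and $M$ is even. So the image is a record with the given parity and signature. Its weight equals the corresponding summand of \eqref{estimate} within a factor $1+O(1/L)$. Conversely, every tame record $(\omega,p)$ with this parity and signature is the image of the summand $(\omega,p+c(\omega))$.

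Let $Z_\tau$ be the sum of \eqref{estimate} over all parities and signatures. A record has only one parity and one signature. Hence $Z_\tau\leq(1+O(1/L))Z$ for every shift, and $Z_\tau\geq(1-O(1/L))Z$ for a good shift. We output $\max_\tau Z_\tau$.

\medskip\noindent{\bf Running time.}
It remains to evaluate \eqref{estimate}. By \eqref{coordinates}, an unreserved light entry has $|\alpha_j|=O(\rho_{X_j})$, and an unreserved heavy entry has $\alpha_j$ in a known interval of length $O(R\rho_{X_j})$. Each replacement changes $\alpha_j$ by $O(\rho_{X_j})$. So while any given part is being processed, the coordinate $\alpha_j$ of $y$ stays in an interval of length $O(DR\rho_{X_j})$. This leaves $O(DR/\eta)$ values for $i_j$. Thus only $\poly$ labels occur, and only $\poly$ values of $y$.

For a light part $X$ and a label, we need the sum of $e^{\rm cost}$ over the points $v\in X$ with that label. The pairs $(v,\kappa)$ in question are the points of a lattice coset in a half-open polytope of fixed dimension, and the cost is an affine function of $\kappa$. So Lemma \ref{expsum} computes this sum. For a heavy part, the sum is over $v\in\Omega_X(2)$ and has the extra factor $W_X(v)$. We compute it in the same way on each of the grid pieces described after \eqref{smooth}.

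These sums, multiplied by $e^{\rm cost}$ for the outer replacement in $[y+[v]]$, are the transition weights of a dynamic program over $y$. For a light part we try all $0\leq j\leq3T$, apply the transition $j$ times, and multiply by $1/j!$, or by $1/(j+1)!$ if the part is picked. The classes are processed independently. Multiplying their results gives, for each of the $\poly$ possible tuples $(y^r)$, the total of $w(\omega)e^{\varphi(\omega)}$ over the admissible $\omega$ leading to it.

The inner sum of \eqref{estimate} depends on $\omega$ only through $(y^r)$. It has $O(1)$ integer variables, subject to linear constraints and congruences. After cutting the windows into grid pieces, it too is computed by Lemma \ref{expsum}.

Each of the at most $m$ heavy parts contributes a relative error $O(1/(mL))$. All other operations add or multiply positive numbers known to high relative precision. So we obtain every $Z_\tau$ within a factor $1+O(1/L)$ in polynomial time.
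\end{proof}

\section{Sampling, bin packing and huge tables}

When $n$ is huge, a random decomposition is too long to write down. We can, however, produce any terms that are asked for.

\begin{corollary}\label{sampling}
Fix $d$ and $t$, and suppose $N>0$. There is a randomized algorithm that answers $k$ adaptive queries for terms $x^i$ in time polynomial in the input length, $k$ and $1/\varepsilon$. The answers always extend to an ordered decomposition, and their joint distribution is within total variation distance $\varepsilon$ of that for a uniformly random one.
\end{corollary}

\begin{proof}
We use the reduction from sampling to counting of \cite{JVV}. Terms already revealed are subtracted from $a$ and removed from the multiplicities. Give the queried term a type of its own, whose polytope is its original polytope intersected with a box. Bisect the box repeatedly, choosing each half with probability proportional to the count estimated by Theorem \ref{main} with $t+1$ types. Empty halves are recognized exactly. There are polynomially many bisections in all, so inverse polynomial accuracy in each count suffices.
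\end{proof}

Following \cite{Onn}, a huge $n$-fold program has bricks $x^1,\dots,x^n\in\Z^d$ with a prescribed sum. Of these, $n_k$ have type $k$ and must satisfy $Ax^i=b^k$ and $l^k\leq x^i\leq u^k$. A huge table is the special case in which the bricks are the layers, and a type prescribes the line sums inside a layer.

\begin{corollary}\label{applications}
Theorem \ref{main} and Corollary \ref{sampling} apply, with all numerical data in binary, to:
\begin{enumerate}
\item packings of items of a fixed number of sizes into $n$ labelled bins of equal capacity, where items of the same size are indistinguishable;
\item huge $l_1\times\cdots\times l_k\times n$ tables with given line sums, where $l_1,\dots,l_k$ and the number of layer types are fixed;
\item huge $n$-fold integer programs with finite bounds and arbitrary coefficients, where the brick dimension and the number of brick types are fixed.
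\end{enumerate}
\end{corollary}

\begin{proof}
For 1, with positive sizes $v_1,\dots,v_d$ and capacity $v$, take $t=1$ and $P_1:=\{x\geq0:\sum v_ix_i\leq v\}$, and let $a_i$ be the number of items of size $v_i$. For 3, take $P_k:=\{x:Ax=b^k,\ l^k\leq x\leq u^k\}$. Part 2 is a case of part 3 with $d=l_1\cdots l_k$.
\end{proof}

The huge multicommodity flows of \cite{Onn} are three-way tables, so they are covered when the numbers of commodities, suppliers and consumer types are fixed. The target can also be a polytope $Q$ instead of a point: add the type $-Q$ with multiplicity one and take $a=0$. In fixed dimension we can thus approximate, with small relative error, the probability that a sum of $n$ independent uniform integer points of a polytope lies in $Q$, however small that probability is.

We finish by showing that the restrictions in Theorem \ref{main} are needed.

\begin{proposition}\label{hard}
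Computing $N$ exactly is \#P-hard under Turing reductions for $d=2$ and $t=3$, even with unary multiplicities. Deciding whether $N>0$ is NP-hard for $t=1$ and variable $d$, and also for $d=2$ and variable $t$.
\end{proposition}

\begin{proof}
We reduce from counting the perfect matchings of a bipartite graph with $k$ vertices on each side, which is \#P-hard \cite{Val}. Encode the edge $(i,j)$ by the number $(k+1)^{i-1}+(k+1)^{k+j-1}$, and let $F$ be the set of these numbers. Put $w^*:=\sum_{i=0}^{2k-1}(k+1)^i$. Adding $k$ elements of $F$ produces no carries in base $k+1$. So the number of sequences in $F^k$ with sum $w^*$ is $k!$ times the number of perfect matchings. Define
\begin{align*}
P_1&:=\conv\{(w,w^2):w\in F\},\\
P_2&:=\{(x,y)\in P_1:\ y-2wx+w^2\geq1\mbox{ for all }w\in F\},\\
P_3&:=\{0\}\times[-k(\max F)^2,\,0].
\end{align*}
The function $y-2wx+w^2$ is nonnegative on $P_1$ and vanishes there only at $(w,w^2)$. Hence the integer points of $P_1\setminus P_2$ are exactly the points $(w,w^2)$ with $w\in F$.

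Let $N_j$ be the count for the multiplicities $(k-j,j,1)$ and the target $(w^*,0)$. By inclusion--exclusion, $\sum_j(-1)^j{k\choose j}N_j$ counts the sequences of $k$ integer points of $P_1\setminus P_2$ whose first coordinates add up to $w^*$, the term in $P_3$ being determined by them. This is $k!$ times the number of perfect matchings.

For $t=1$ and variable $d$, deciding $N>0$ includes bin packing. For $d=2$ and variable $t$, take the segments from $(0,0)$ to $(w_i,1)$ for $i=1,\dots,k$, and the segment $\{0\}\times[-k,0]$, each with multiplicity one. Then $N>0$ for the target $(w^*,0)$ if and only if some subset of the $w_i$ has sum $w^*$.
\end{proof}

With unary multiplicities, $N$ has polynomially many digits. So the dependence on $1/\varepsilon$ in Theorem \ref{main} cannot be made polynomial in $\log(1/\varepsilon)$ unless all functions in \#P are computable in polynomial time.

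\section{Open problems}

Our algorithm is polynomial for each fixed $d$ and $t$, whereas finding one decomposition is fixed-parameter tractable \cite{KK,JOS}. Is there a fixed-parameter approximation scheme, possibly randomized? Both the number of cells and the use of Barvinok's algorithm would have to be dealt with.

We have counted sequences, as is appropriate for layers of a table and for labelled bins. One can instead count the vectors $\lambda\in\Z_+^S$ with $\sum_x\lambda_xx=a$, which corresponds to unlabelled bins. The entropy function is then different, and Lemmas \ref{entropic} and \ref{local} do not apply as they stand. Does this count have an approximation scheme in fixed dimension?

Finally, one can give each point $x$ the weight $\prod_i1/x_i!$. This corresponds to distinguishable items in bin packing and to the hypergeometric distribution on tables. We do not know whether Theorem \ref{main} extends to these weights for arbitrary polytopes.

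\begin{thebibliography}{99}

\bibitem{Bar}
Barvinok, A.I.:
A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed.
Mathematics of Operations Research 19:769--779 (1994)

\bibitem{BH}
Barvinok, A., Hartigan, J.A.:
Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes.
Advances in Applied Mathematics 45:252--289 (2010)

\bibitem{BGT}
Bruns, W., Gubeladze, J., Trung, N.V.:
Normal polytopes, triangulations, and Koszul algebras.
Journal f\"ur die Reine und Angewandte Mathematik 485:123--160 (1997)

\bibitem{CHKM}
Cook, W., Hartmann, M., Kannan, R., McDiarmid, C.:
On integer points in polyhedra.
Combinatorica 12:27--37 (1992)

\bibitem{DHKW}
De Loera, J., Hemmecke, R., K\"oppe, M., Weismantel, R.:
Integer polynomial optimization in fixed dimension.
Mathematics of Operations Research 31:147--153 (2006)

\bibitem{DO}
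De Loera, J., Onn, S.:
The complexity of three-way statistical tables.
SIAM Journal on Computing 33:819--836 (2004)

\bibitem{Dye}
Dyer, M.:
Approximate counting by dynamic programming.
In: Proceedings of the Symposium on Theory of Computing 35:693--699 (2003)

\bibitem{ES}
Eisenbrand, F., Shmonin, G.:
Carath\'eodory bounds for integer cones.
Operations Research Letters 34:564--568 (2006)

\bibitem{GG}
Gilmore, P.C., Gomory, R.E.:
A linear programming approach to the cutting-stock problem.
Operations Research 9:849--859 (1961)

\bibitem{GR}
Goemans, M.X., Rothvo\ss, T.:
Polynomiality for bin packing with a constant number of item types.
Journal of the ACM 67(6), Article 38 (2020)

\bibitem{GKM}
Gopalan, P., Klivans, A., Meka, R., \v{S}tefankovi\v{c}, D., Vempala, S., Vigoda, E.:
An FPTAS for \#knapsack and related counting problems.
In: Proceedings of the Symposium on Foundations of Computer Science 52:817--826 (2011)

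\bibitem{GLS}
Gr\"otschel, M., Lov\'asz, L., Schrijver, A.:
Geometric Algorithms and Combinatorial Optimization.
Second edition, Springer (1993)

\bibitem{Har}
Hartmann, M.:
Cutting Planes and the Complexity of the Integer Hull.
Ph.D. thesis, Cornell University (1989)

\bibitem{JPSS}
Jain, V., Perkins, W., Sah, A., Sawhney, M.:
Approximate counting and sampling via local central limit theorems.
arXiv:2108.01161 (2021)

\bibitem{JOS}
Jansen, K., Ohnesorge, F., Schumacher, B.:
A constructive FPT algorithm for integer cone optimization with convex costs.
arXiv:2609.31328 (2026)

\bibitem{JVV}
Jerrum, M.R., Valiant, L.G., Vazirani, V.V.:
Random generation of combinatorial structures from a uniform distribution.
Theoretical Computer Science 43:169--188 (1986)

\bibitem{KKLMO}
Knop, D., Kouteck\'y, M., Levin, A., Mnich, M., Onn, S.:
Multitype integer monoid optimization and applications.
arXiv:1909.07326 (2019)

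\bibitem{KK}
Koana, T., Kumabe, S.:
High-multiplicity bin packing is FPT.
arXiv:2609.16923 (2026)

\bibitem{Len}
Lenstra, H.W., Jr.:
Integer programming with a fixed number of variables.
Mathematics of Operations Research 8:538--548 (1983)

\bibitem{Onn}
Onn, S.:
Huge tables and multicommodity flows are fixed-parameter tractable via unimodular integer Carath\'eodory.
arXiv:1511.03403 (2015)

\bibitem{OAI}
OpenAI:
An FPRAS for cell-bounded contingency tables.
Preprint (2026), available at {\tt github.com/openai/math}

\bibitem{Val}
Valiant, L.G.:
The complexity of computing the permanent.
Theoretical Computer Science 8:189--201 (1979)

\end{thebibliography}
\end{document}
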